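\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\SD}{\mathrm{SD}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Lower bounds for $q$-universal min-entropy condensers by a union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $q$-wise independent hashing with a public seed maps a source of
min-entropy $k$ to $k$ bits, and let $\lambda=\log(1/\epsilon)$. Sk\'orski (2015)
showed that, for small $\epsilon$, $q=(1+o(1))\lambda$ and $k>2\log q$, no flat
source is condensed with error $\epsilon$ and entropy loss
$\ell=\log\lambda-\log\log\lambda-\log(2\mathrm{e})+o(1)$. His argument uses
higher load moments, the Paley--Zygmund inequality and asymptotics of Stirling
numbers. We give a proof which ignores half of the source and applies one union
bound. It yields more: for $\lambda\geqslant16$ and $k\geqslant\log\lambda$, it
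excludes every $\ell$ with $2^\ell+2\leqslant\min\{q,\lambda/\log\lambda\}$.
In Sk\'orski's range of parameters this removes the term $\log(2\mathrm{e})$,
and the resulting bound on $\ell$ is optimal up to an additive $o(1)$.

\keywords{min-entropy condensers, limited independence, balls and bins,
Bonferroni inequalities}
\end{abstract}

\section{Introduction}

\subsection{Independent hashing and weak keys}

A family of hash functions is $q$-universal if a random member takes independent
uniform values at any $q$ distinct inputs. Such families, which go back to
Carter and Wegman \cite{CW}, are a standard way to turn an imperfect source into
a key. Extracting a key that is $\epsilon$-close to uniform wastes about
$2\log(1/\epsilon)$ bits of entropy \cite{RT}. For unpredictability applications,
such as signatures, it is enough to \emph{condense} the source, that is, to
produce an $m$-bit key which is $\epsilon$-close to having min-entropy $m-\ell$
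for a small loss $\ell$. Throughout, logarithms are binary and
$\lambda=\log(1/\epsilon)$.

\subsection{Condensing by independent hashing}

Dodis, Pietrzak and Wichs showed that condensing is possible even when the
min-entropy $k$ of the source only equals the key length $m$.

\begin{theorem}[Condensers from hashing, \cite{DPW}]
For some $q=\lambda+O(1)$ and $\ell=\log\lambda+O(1)$, every $q$-universal family
from $n\geqslant m$ bits to $m$ bits is an $(m,\ell,\epsilon)$-condenser.
\end{theorem}

\noindent This result, which we quote only as background, raises a question.
\begin{quote}
\textbf{Q}: When $k=m$, how small can the loss $\ell$ of a $q$-universal
condenser with error $\epsilon$ be?
\end{quote}
Sk\'orski \cite[Theorem 2]{Sko15} gave the lower bound restated as
Corollary~\ref{cor} below. He writes the moments of the load of a bin in terms of
Stirling numbers and compares them with Bell numbers. He then applies the
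Paley--Zygmund inequality to the $(q/2)$-th power of the load, and evaluates the
result using asymptotics of Rennie and Dobson \cite{RD}.

We know of no other proof of this theorem. Related later work treats the
trade-offs for general seeded condensers \cite{AT}, moments of $q$-wise
independent sums up to constant factors \cite{Sko22}, and combinatorial tail
lower bounds for fully independent sums, up to constants in the exponent
\cite{Kus}.

\subsection{Our contribution}

\textsc{Summary.} We bound the probability of an overloaded bin directly, so
that none of the steps above is needed. The complete proof, including the
passage from loads to statistical distance which \cite{Sko15} leaves implicit,
is in Sections~\ref{sec:lemma}--\ref{sec:cor}. It uses no outside result.

\medskip\noindent\textsc{A tail bound for boolean sums.} The only probabilistic
estimate is the following.

\begin{lemma}[Load of one bin]\label{lem}
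Let $N$ be even and let $t$ be an integer with $1\leqslant t\leqslant N/2$. If
$S=\xi_1+\dots+\xi_N$, where the $\xi_i$ are $(t+1)$-wise independent boolean
variables of mean $1/N$, then
\[
 \Pr[S\geqslant t]\geqslant\tfrac12(2t)^{-t}.
\]
\end{lemma}

\begin{remark}[Origin of the method]
The union bound in the proof is the classical two-term Bonferroni inequality for
the occurrence of exactly $t$ events \cite[Chapter IV]{Fel}. Schmidt, Siegel and
Srinivasan \cite{SSS} already used truncated inclusion--exclusion to estimate
such probabilities under limited independence. Our observation is that two
terms, applied to half of the variables, suffice for the condenser bound.
\end{remark}

\noindent\textsc{Lower bounds for condensers.} The lemma gives an explicit bound
on the error.

\begin{theorem}[Error of $q$-universal condensers]\label{thm}
Let $n\geqslant m$, $\ell\geqslant0$ and $t=\lceil2^\ell\rceil+1$. If $q>t$ and
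$2^m\geqslant2t$, then at loss $\ell$ every $q$-universal family from $n$ to $m$
bits has error at least $\frac12(2t)^{-t}$ on every flat $m$-source.
In particular, the error exceeds $\epsilon=2^{-\lambda}$ whenever
\begin{equation}\label{eq:cond}
 \lambda\geqslant16,\qquad 2^m\geqslant\lambda,\qquad
 2^\ell+2\leqslant\min\Bigl\{q,\frac{\lambda}{\log\lambda}\Bigr\}.
\end{equation}
\end{theorem}

\noindent Both forms of Sk\'orski's theorem are special cases, whatever the
constants in the $O$-terms.

\begin{corollary}[Sk\'orski's theorem, \cite{Sko15}]\label{cor}
Let $n\geqslant m=k$. In each of the following settings, for sufficiently small
$\epsilon$, no $q$-universal family from $n$ to $m$ bits is a
$(k,\ell,\epsilon)$-condenser. Indeed, its error exceeds $\epsilon$ on every flat
$k$-source.
\begin{enumerate}
\item[(i)] $k>2\log q$, \ $\epsilon=2^{-q(1+O(\log\log q/\log q))}$, and
\[
 \ell=\log q-\log\log q-\log(2\mathrm{e})
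      +O\Bigl(\frac{\log\log q}{\log q}\Bigr).
\]
\item[(ii)] $k>2\log\lambda$, \ $q\geqslant2^\ell+2$, and
\[
 \ell=\log\lambda-\log\log\lambda-\log(2\mathrm{e})
      +O\Bigl(\frac{\log\log\lambda}{\log\lambda}\Bigr).
\]
\end{enumerate}
\end{corollary}

In \cite{Sko15} the second form is written with
$q=\lambda-\omega(\lambda\log\log\lambda/\log\lambda)$, and the abstract and proof
there take $q=(1-o(1))\lambda$. Part (ii) covers all these $q$, and even all
$q\geqslant\lambda/\log\lambda$. Some lower bound on $q$ is necessary, by
Proposition~\ref{prop}(b) below.

Theorem~\ref{thm} is also useful for small parameters. With $t=8$ it shows that
for $q\geqslant9$, $m\geqslant4$ and $\ell=2.8$ the error is at least $2^{-33}$.
This contains the example $q=64$, $\ell=2.6$, $\epsilon=2^{-43}$ of \cite{Sko15}.

\medskip\noindent\textsc{Sharpness.} The next statement is not used in the lower
bound. It shows that both terms of the minimum in \eqref{eq:cond} are needed.
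Part (a) applies the binomial moment method of \cite{SSS}, and part (b) uses the
standard polynomial family.

\begin{proposition}[Matching upper bounds]\label{prop}
\begin{enumerate}
\item[(a)] If $r$ is an integer with $2\leqslant r\leqslant\min\{q,2^\ell+1\}$,
then every $q$-universal family from $n\geqslant m$ bits to $m$ bits is an
$(m,\ell,1/r!)$-condenser.
\item[(b)] If $2\leqslant q\leqslant\min\{2^m,2^\ell+1\}$, then some $q$-universal
family from $m$ to $m$ bits is an $(m,\ell,2^{-m(q-1)})$-condenser.
\end{enumerate}
\end{proposition}

Since $(r/\mathrm{e})^r\leqslant r!\leqslant r^r$, the least $r$ with
$r!\geqslant1/\epsilon$ is $(1+o(1))\lambda/\log\lambda$. Hence, if $q$ is at
least this $r$ and $2^m\geqslant\lambda$, Theorem~\ref{thm} and part (a) answer
the question above: the least loss of any $q$-universal family is
\[
 \ell=\log\lambda-\log\log\lambda+o(1)\qquad(\epsilon\to0).
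\]
The error in part (b) tends to zero as $m$ grows. So for integer $2^\ell$ the
condition $q\geqslant2^\ell+2$ cannot be weakened at all.

\begin{remark}[Loss versus independence]
The abstract of \cite{Sko15} describes the result as showing that independence
$(1-o(1))\lambda$ is necessary for loss $\log\lambda-3$. This does not follow
from the theorem stated there, and we do not claim it. By part (a), independence
$(1+o(1))\lambda/\log\lambda$ already suffices for that loss.
\end{remark}

\section{Preliminaries}

\textsc{Sources and distance.} A random variable has min-entropy at least $k$,
or is a \emph{$k$-source}, if it takes each value with probability at most
$2^{-k}$. A \emph{flat} $k$-source is uniform on a set of size $2^k$. The
statistical distance is $\SD(U;V)=\max_H(\Pr[U\in H]-\Pr[V\in H])$, where $H$
ranges over sets of values.

\medskip\noindent\textsc{Hash families.} We consider functions
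$h_s:\{0,1\}^n\to\{0,1\}^m$ indexed by a seed $s$, which is uniform in
$\{0,1\}^d$ and independent of the source. The family is \emph{$q$-universal} if
the values of $h_s$ at any $q$ or fewer distinct inputs are independent and
uniform.

\medskip\noindent\textsc{Condensers.} As in \cite{DPW}, the seed is public. The
definition in \cite{Sko15} must also be read in this way, because $h_s(X)$ is
exactly uniform when $s$ is hidden.

\begin{definition}[Error and condensers]
The \emph{error} of a family on a source $X$ at loss $\ell\geqslant0$ is the
minimum of $\SD\bigl((s,h_s(X));(s,Y)\bigr)$ over $m$-bit variables $Y$ which have
min-entropy at least $m-\ell$ given each value of $s$. The family is a
\emph{$(k,\ell,\epsilon)$-condenser} if this error is at most $\epsilon$ for
every $k$-source $X$.
\end{definition}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem}}\label{sec:lemma}

Let $B=\{1,\dots,N/2\}$. For each $t$-element set $T\subseteq B$, let $E_T$ be
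the event $\{i\in B:\xi_i=1\}=T$. The variables indexed by $T$ all equal $1$ with
probability $N^{-t}$. For each $j\in B\setminus T$, those indexed by
$T\cup\{j\}$ all equal $1$ with probability $N^{-t-1}$. A union bound over $j$
gives
\[
 \Pr[E_T]\geqslant N^{-t}-\frac N2\,N^{-t-1}=\frac12N^{-t}.
\]
The events $E_T$ are disjoint and each implies $S\geqslant t$. Since
$\binom at=\prod_{i=0}^{t-1}\frac{a-i}{t-i}\geqslant(a/t)^t$ for $a\geqslant t$,
we get
\[
 \Pr[S\geqslant t]\geqslant\binom{N/2}{t}\cdot\frac12N^{-t}
 \geqslant\frac12(2t)^{-t},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm}}\label{sec:thm}

Put $N=2^m$ and let $X$ be uniform on a set $A$ of size $N$. For each $y$, the
load $S(s,y)=|\{x\in A:h_s(x)=y\}|$ is a sum as in Lemma~\ref{lem}, because
$q\geqslant t+1$ and $N\geqslant2t$. Let
\[
 H=\{(s,y):S(s,y)\geqslant t\}.
\]
By the lemma, applied to each $y$, the set $H$ contains at least a fraction
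$\frac12(2t)^{-t}$ of all $2^dN$ pairs.

Let $Y$ have min-entropy at least $m-\ell$ given each seed. A pair in $H$ has
probability at least $t/(2^dN)$ under $(s,h_s(X))$, and at most
$2^\ell/(2^dN)\leqslant(t-1)/(2^dN)$ under $(s,Y)$. Summing over $H$ gives the
first claim:
\[
 \SD\bigl((s,h_s(X));(s,Y)\bigr)\geqslant\frac{|H|}{2^dN}
 \geqslant\frac12(2t)^{-t}.
\]

Now assume \eqref{eq:cond}. As $t<2^\ell+2$, we have $t<q$ and
$t<\lambda/\log\lambda$, and hence $4t<\lambda\leqslant N$. So the first claim
applies, and the error is at least
\[
 \tfrac12(2t)^{-t}\geqslant(4t)^{-t}>\lambda^{-\lambda/\log\lambda}
 =2^{-\lambda}=\epsilon .
\]
This proves the second claim. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{sec:cor}

In case (i) we have $q=(1+o(1))\lambda$. Thus in both cases
\[
 2^\ell=\Bigl(\frac1{2\mathrm{e}}+o(1)\Bigr)\frac{\lambda}{\log\lambda}
 \qquad\text{and}\qquad 2^m\geqslant(1-o(1))\lambda^2 .
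\]
For large $\lambda$ this gives $2^m\geqslant\lambda$ and
$2^\ell+2\leqslant\lambda/\log\lambda$. It also gives $2^\ell+2\leqslant q$ in
case (i), and in case (ii) this is assumed. So \eqref{eq:cond} holds and
Theorem~\ref{thm} applies. \qed

\subsection{Proof of Proposition~\ref{prop}}

(a) Every $m$-source is a mixture of flat $m$-sources, and mixing the
corresponding variables $Y$ preserves their min-entropy bound. So we may assume
that $X$ is flat, and use the notation of Section~\ref{sec:thm}. For each seed,
remove from every output $y$ its probability in excess of $2^\ell/N$, and give it
to outputs below this level. There is enough room because $2^\ell\geqslant1$.
The error is therefore at most $\frac1N\sum_y\E\max\{S(s,y)-2^\ell,0\}$. For an
integer $S\geqslant0$ we have
\[
 \max\{S-2^\ell,0\}\leqslant\max\{S-r+1,0\}\leqslant\binom Sr ,
\]
since for $S\geqslant r$ a fixed $(r-1)$-subset of an $S$-set extends to $S-r+1$
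different $r$-subsets. Finally, $r$-wise independence gives
$\E\binom{S(s,y)}{r}=\binom NrN^{-r}\leqslant1/r!$.

\smallskip\noindent
(b) The polynomials of degree less than $q$ over $\mathbb{F}_{2^m}$ form a
$q$-universal family, by interpolation. The only $m$-source $X$ on $m$ bits is the
uniform one. A non-constant polynomial in the family takes each value at most
$q-1\leqslant2^\ell$ times, so its output has min-entropy at least $m-\ell$.
The error is thus at most the probability of a constant polynomial, which is
$2^{-m(q-1)}$. \qed

\section{Conclusions}

The lower bound for $q$-universal condensers with $k=m$ comes from bins of load
about $\lambda/\log\lambda$, and one union bound shows that there are enough of
them. We have treated only exact independence and $k=m$. The cases of surplus
entropy and of almost independent hashing, both raised in \cite{Sko15}, are not
addressed here.

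\end{document}
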